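\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, mathtools, stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Identifiability of Wasserstein ICA via One Explicit Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, direct proof of the identifiability theorem of Laplante, Ambroise, and Humbert: among orthogonal transformations of independent standardized sources, at most one of them Gaussian, only signed permutations maximize the total squared $2$-Wasserstein distance of the coordinates to the Gaussian. Earlier proofs assume equality in a subadditivity bound, derive a functional equation from the rigidity of optimal couplings, and then solve it. We bypass these steps by writing down a coupling that is cheaper than the product coupling. The only fact needed from optimal transport is that matching quantiles is optimal on the line, and the sources need only finite variances. The same computation shows that the objective decreases at least quadratically away from its maximizers. Identification of causal orders follows by linear algebra.
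\end{abstract}

\section*{Introduction}

Independent Component Analysis (ICA) and causal discovery in linear non-Gaussian models both rest on the principle that mixing independent variables brings them closer to the Gaussian \citep{comon1994, shimizu2006}. \citet{laplante2026} measure this closeness by the squared $2$-Wasserstein distance. Their main theorem states that the resulting population objective is maximized exactly at the true unmixing matrix, up to signs and permutations. Their consistency and causal results build on the same separation.

A non-strict comparison is easy. One couples each source optimally with its own Gaussian variable and takes the same linear combination on both sides. The difficulty is to show that this \emph{product coupling} is not optimal for a genuine mixture, even when the sources have atoms or singular laws.

\bigbreak

This paper shows it by exhibiting a better coupling. Let $V$ be the mixture and $U$ its Gaussian partner in the product coupling. We construct a standard Gaussian variable $N$ that is independent of $U$ but correlated with $V$. Turning $U$ toward $N$ preserves its law and brings it closer to $V$.

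\paragraph{Main Contributions.}

From this coupling we obtain a two-variable inequality with a positive remainder (Lemma~\ref{lem:gap}). It replaces both the non-strict and the strict lemmas of \citet{laplante2026} and gives their identifiability theorem under the original hypotheses (Theorem~\ref{thm:ica}). The argument involves no equality case, no uniqueness or exchange argument for optimal plans, and no functional equation. The remainder also provides a quadratic separation margin without regularity assumptions (Corollary~\ref{cor:margin}). Finally, we deduce their causal order theorem by comparing coefficients (Theorem~\ref{thm:causal}). We do not revisit their results on empirical objectives or algorithms.

\section{Related Work}

Subadditivity of the squared Wasserstein distance through the product coupling is classical \citep{mallows1972, bickel1981}, and the characterization of the Gaussian by its equality case goes back to \citet{tanaka1973}. The proofs of strictness known to us add two steps to the product coupling. They first show that equality forces a relation of the form $f(x + y) = f_1(x) + f_2(y)$ between transport maps, and then that this relation forces the maps to be affine. \citet{johnson2005} use uniqueness of the monotone coupling for the first step and a projection inequality of Brown and of Johnson and Barron for the second. \citet{laplante2026} use Brenier's theorem and the theory of the almost-everywhere Pexider equation. \citet{jha2026}, who proposed the same ICA criterion independently, cite Johnson and Samworth for the general inequality and prove it by comonotonicity for smooth densities.

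The most elementary predecessor we know is the proof of \citet{chin2024}, written for two equal weights. Like ours, it needs only optimality of the quantile coupling. It still performs both steps: the first by contradiction, using one-sided continuity to locate two small squares whose values can be exchanged, and the second by comparing increments on successively finer grids. Our proof replaces the two steps by one formula for a density, from which three marginals and one covariance are read off.

Remainder terms were previously obtained by additional arguments under regularity conditions. \citet{johnson2005} treat identically distributed summands under a lower bound on the derivative of a transport map. The revised version of \citet{jha2026} has a remainder involving the same factor $1 - \Vert \alpha \Vert_4^4$ as ours, with a more explicit constant, for strongly log-concave sources and some others. As they point out, that bound becomes vacuous for sources with atoms or with tails heavier than Gaussian, and they give a separate local estimate for atoms.

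\bigbreak

Two of our ingredients are borrowed. Perturbations that are invisible in finitely many projections are known as ghosts in tomography \citep{louis1979}, and they are a familiar way of building non-Gaussian vectors with Gaussian marginals. A comparison between the entrywise $\ell^4$ norm of an orthogonal matrix and its distance to the signed permutations, which we need only for Corollary~\ref{cor:margin}, appears in \citet{zhai2020}. To our knowledge, using such a perturbation to improve the product coupling is new.

\section{Optimal Transport Preliminaries}

We write $\llbracket d \rrbracket \coloneqq \{ 1, \dots, d \}$, and $\phi$ and $\Phi$ for the density and distribution function of $\mathcal{N}(0, 1)$. A real random variable is \emph{standardized} if it has mean zero and variance one. Integrals without limits are Lebesgue integrals over $\mathbb{R}$.

\begin{definition}[Wasserstein Non-Gaussianity]
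For a standardized variable $Y$, set
\[
D(Y) \coloneqq \mathcal{W}_2\bigl( Y, \mathcal{N}(0, 1) \bigr)^2 = \inf \mathbb{E}\bigl[ (V - U)^2 \bigr],
\]
where the infimum runs over all pairs $(V, U)$ such that $V$ has the law of $Y$ and $U \sim \mathcal{N}(0, 1)$.
\end{definition}

Symmetry of the Gaussian gives $D(-Y) = D(Y)$. We also use the classical result of Hoeffding and Fr\'echet that matching quantiles attains the infimum.

\begin{lemma}[Quantile Coupling] \label{lem:quantile}
For every standardized variable $Y$, there is a nondecreasing function $T : \mathbb{R} \to \mathbb{R}$ such that, for $Z \sim \mathcal{N}(0, 1)$, the variable $T(Z)$ has the law of $Y$ and
\[
D(Y) = \mathbb{E}\bigl[ (T(Z) - Z)^2 \bigr].
\]
\end{lemma}

The standard argument is recalled in Appendix~\ref{pf:quantile}.

\section{Optimal Transport ICA}

\subsection{Non-Gaussian Orthogonal Model}

Fix $d \geq 2$. Let $\mathcal{O}_d(\mathbb{R})$ be the orthogonal group and $\mathcal{M}_d$ its subgroup of signed permutation matrices. The observation is $X = (W^\star)^{-1} S$, where $W^\star \in \mathcal{O}_d(\mathbb{R})$ and the source vector $S = (S_1, \dots, S_d)^\top$ satisfies the hypotheses of \citet{laplante2026}.

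\begin{assumption}[Independent Non-Gaussian Sources] \label{ass:sources}
The variables $S_1, \dots, S_d$ are independent and standardized, and no two of them are Gaussian.
\end{assumption}

\begin{definition}[Oracle Objective]
For $W \in \mathcal{O}_d(\mathbb{R})$, set
\[
F(W) \coloneqq \sum_{j = 1}^d D\bigl( (WX)_j \bigr).
\]
\end{definition}

\subsection{Optimal Transport-Based Identifiability}

All the analysis is contained in the following statement about two variables.

\begin{lemma}[Wasserstein Gap for Two Variables] \label{lem:gap}
Let $Y_1$ be standardized and non-Gaussian. There is a constant $c(Y_1) > 0$, depending only on the law of $Y_1$, such that
\[
D(a Y_1 + b Y_2) \leq a^2 D(Y_1) + b^2 D(Y_2) - c(Y_1) \, a^2 b^2
\]
for every standardized $Y_2$ independent of $Y_1$ and all $a, b \in \mathbb{R}$ with $a^2 + b^2 = 1$.
\end{lemma}

Appendix~\ref{pf:gap} contains the proof. Non-Gaussianity enters only once: the graph of the quantile map of $Y_1$, which is its normal Q--Q plot, is not a straight line. The residual from a least-squares line is what correlates the auxiliary Gaussian $N$ with the mixture.

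\bigbreak

For more than two sources, we measure how much a unit vector $\alpha \in \mathbb{R}^d$ mixes them by
\[
\Lambda(\alpha) \coloneqq \sum_{k < l} \alpha_k^2 \alpha_l^2 = \frac{1 - \Vert \alpha \Vert_4^4}{2},
\]
which is zero exactly when $\alpha$ has a single nonzero entry. Splitting off one source at a time gives the main result.

\begin{theorem}[Oracle Identifiability] \label{thm:ica}
Under Assumption~\ref{ass:sources}, let $c > 0$ be the minimum of $c(S_k)$ over the non-Gaussian sources. Every unit vector $\alpha \in \mathbb{R}^d$ satisfies
\begin{equation} \label{eq:mixture}
D(\alpha^\top S) \leq \sum_{k = 1}^d \alpha_k^2 D(S_k) - c \, \Lambda(\alpha),
\end{equation}
and consequently
\[
\operatorname*{arg\,max}_{W \in \mathcal{O}_d(\mathbb{R})} F(W) = \{ M W^\star : M \in \mathcal{M}_d \}.
\]
\end{theorem}

This is proved in Appendix~\ref{pf:ica}.

\subsection{Separation Guarantees}

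\citet{laplante2026} measure recovery by $\rho(W) \coloneqq \min_{M \in \mathcal{M}_d} \Vert W (W^\star)^{-1} - M \Vert_F$. They obtain a positive margin by compactness, and observe that a rate for the estimated matrix would need a quantitative one. Inequality~\eqref{eq:mixture} supplies it.

\begin{corollary}[Quadratic Separation Margin] \label{cor:margin}
Under Assumption~\ref{ass:sources}, and with $c$ as in Theorem~\ref{thm:ica},
\[
\forall W \in \mathcal{O}_d(\mathbb{R}), \quad F(W^\star) - F(W) \geq \frac{c}{4} \, \rho(W)^2.
\]
In particular, if $\widehat{W}$ maximizes a function $\widehat{F} : \mathcal{O}_d(\mathbb{R}) \to \mathbb{R}$, then $\rho(\widehat{W})^2 \leq \frac{8}{c} \sup \vert \widehat{F} - F \vert$.
\end{corollary}

See Appendix~\ref{pf:margin} for the proof. Any uniform convergence rate for an empirical objective thus becomes a rate for its global maximizers.

\section{Causal Inference in Linear Non-Gaussian SEMs}

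\subsection{Non-Gaussian Model}

Consider now the Structural Equation Model (SEM) $X = B^\star X + \varepsilon$ in $\mathbb{R}^d$. Given a permutation $\sigma \in \mathfrak{S}_d$, we say that $k$ \emph{precedes} $j$ if $\sigma^{-1}(k) < \sigma^{-1}(j)$. The order $\sigma$ is \emph{causal} if $k$ precedes $j$ whenever $B^\star_{jk} \neq 0$. Let $\mathcal{I}^\star$ be the set of causal orders.

\begin{assumption}[Acyclic Model with Non-Gaussian Noise] \label{ass:sem}
The set $\mathcal{I}^\star$ is nonempty. The noises $\varepsilon_1, \dots, \varepsilon_d$ are independent and centered, with finite positive variances, and no two of them are Gaussian.
\end{assumption}

\subsection{Optimal Transport-Based Identifiability}

\begin{definition}[Oracle Order Objective]
Let $R_j(\sigma)$ be the residual of $X_j$ after orthogonal projection in $L^2$ onto the span of the variables preceding it. With $\mathrm{std}(Y) \coloneqq Y / \sqrt{\mathbb{E}[Y^2]}$, set
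\[
G(\sigma) \coloneqq \sum_{j = 1}^d D\bigl( \mathrm{std}(R_j(\sigma)) \bigr).
\]
\end{definition}

The second identification theorem of \citet{laplante2026} follows from the first.

\begin{theorem}[Identification of Causal Orders] \label{thm:causal}
Under Assumption~\ref{ass:sem},
\[
\operatorname*{arg\,max}_{\sigma \in \mathfrak{S}_d} G(\sigma) = \mathcal{I}^\star.
\]
\end{theorem}

The proof, in Appendix~\ref{pf:causal}, keeps their Gram--Schmidt reduction to ICA. A comparison of coefficients takes the place of their induction over reduced models.

\section*{Conclusion and Perspectives}

Identifiability of Wasserstein ICA requires an upper bound on a transport cost, and one well-chosen coupling provides it. Because the proof evaluates a cost, it is quantitative for all sources covered by the theorem, including discrete and heavy-tailed ones. We have not optimized the constant $c(Y_1)$. Finding its best value for a given law would sharpen the separation margin.

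\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:quantile}} \label{pf:quantile}

\begin{proof}
Let $H$ be the distribution function of $Y$ and $T(x) \coloneqq \inf\{ s : H(s) \geq \Phi(x) \}$. Then $\{ T(Z) \leq s \} = \{ \Phi(Z) \leq H(s) \}$, so $T(Z)$ has the law of $Y$. Every admissible pair $(V, U)$ has cost $2 - 2 \mathbb{E}[VU]$, and Hoeffding's covariance identity reads
\[
\mathbb{E}[VU] = \iint \bigl( \mathbb{P}(V \leq s, U \leq t) - H(s) \Phi(t) \bigr) \, ds \, dt.
\]
The probability is at most $\min\{ H(s), \Phi(t) \}$, with equality for the pair $(T(Z), Z)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}} \label{pf:gap}

\begin{proof}
Let $T_1, T_2$ be the maps of Lemma~\ref{lem:quantile} for $Y_1, Y_2$. Since $Y_1$ is not Gaussian, there is an interval $I = [-L, L]$ on which $T_1$ is not almost everywhere equal to an affine function. Let $w$ be the residual of the least-squares affine fit to $T_1$ in $L^2(I, dx)$, extended by zero outside $I$. It is bounded because $T_1$ is monotone, and
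\[
\int w = \int x \, w(x) \, dx = 0, \qquad \int T_1 w = \int w^2 > 0.
\]
Its primitive $g(x) \coloneqq \int_{-\infty}^x w$ is therefore Lipschitz, vanishes outside $I$, and satisfies $\int g = -\int x \, w(x) \, dx = 0$.

\medskip
\emph{The coupling.} Fix a compactly supported $C^1$ probability density $\chi$ on $\mathbb{R}$, and set
\begin{align*}
h(x, y) &\coloneqq b \, w(x) \chi(y) - a \, g(x) \chi'(y), \\
f(x, y, t) &\coloneqq \phi(x) \phi(y) \phi(t) - \eta \, h(x, y) \chi'(t).
\end{align*}
The function $h(x, y) \chi'(t)$ is bounded and compactly supported, uniformly in $(a, b)$. We can thus choose $\eta > 0$, depending only on $w$ and $\chi$, so that $f \geq 0$. This function also integrates to zero along three directions:
\begin{itemize}
\item in $t$, because $\int \chi' = 0$;
\item in $x$, because $\int w = \int g = 0$;
\item in $s$, after the orthogonal change of variables $(x, y) = (au + bs, \, bu - as)$, because $h$ is then the $s$-derivative of the compactly supported Lipschitz function $g(x) \chi(y)$.
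\end{itemize}
Hence $f$ is the density of a random vector $(Z_1, Z_2, N)$ for which, with $U \coloneqq a Z_1 + b Z_2$, each of the pairs
\[
(Z_1, Z_2), \qquad (Z_2, N), \qquad (U, N)
\]
consists of two independent standard Gaussian variables.

\medskip
\emph{Its cost.} Let $V \coloneqq a T_1(Z_1) + b T_2(Z_2)$, $p \coloneqq \mathbb{E}[VU]$, and $q \coloneqq \mathbb{E}[VN]$. By the first pair, $V$ has the law of $a Y_1 + b Y_2$, and the centered variables $T_1(Z_1) - Z_1$ and $T_2(Z_2) - Z_2$ are independent, so
\[
2 - 2p = \mathbb{E}\bigl[ (V - U)^2 \bigr] = a^2 D(Y_1) + b^2 D(Y_2).
\]
By the second pair, $\mathbb{E}[T_2(Z_2) N] = 0$. Since $\int t \phi(t) \, dt = 0$, $\int t \chi'(t) \, dt = -1$, and $\int h(x, y) \, dy = b \, w(x)$, we get
\[
q = a \, \mathbb{E}\bigl[ T_1(Z_1) N \bigr] = ab \, \eta \int T_1 w = ab \, \eta \int w^2.
\]
Write $(p, q) = r (\cos \theta, \sin \theta)$ with $r \geq 0$. By the third pair, $U_\theta \coloneqq U \cos \theta + N \sin \theta$ is standard Gaussian. We have $\mathbb{E}[V U_\theta] = r$, so $p \leq r \leq 1$ by the Cauchy--Schwarz inequality, and $q^2 = (r + p)(r - p) \leq 2(r - p)$. Therefore
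\[
D(a Y_1 + b Y_2) \leq \mathbb{E}\bigl[ (V - U_\theta)^2 \bigr] = 2 - 2r \leq 2 - 2p - q^2,
\]
which is the claim with $c(Y_1) \coloneqq \bigl( \eta \int w^2 \bigr)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ica}} \label{pf:ica}

\begin{proof}
We prove~\eqref{eq:mixture} by induction on the number of nonzero entries of $\alpha$. With one such entry, it is an equality. With more, some non-Gaussian source $S_m$ has $\alpha_m \neq 0$. Write $\alpha = a e_m + b \beta$, where $e_m$ is the $m$-th coordinate vector, $a^2 + b^2 = 1$, and $\beta$ is a unit vector with $\beta_m = 0$. Lemma~\ref{lem:gap} for $S_m$ and $\beta^\top S$, followed by the induction hypothesis for $\beta$, gives
\[
D(\alpha^\top S) \leq \sum_{k = 1}^d \alpha_k^2 D(S_k) - c \bigl( a^2 b^2 + b^2 \Lambda(\beta) \bigr).
\]
This proves~\eqref{eq:mixture}, because $\Lambda(\alpha) = a^2 b^2 + b^4 \Lambda(\beta)$ and $b^4 \leq b^2$.

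Now let $W \in \mathcal{O}_d(\mathbb{R})$ and $Q \coloneqq W (W^\star)^{-1}$, so that $WX = QS$. The rows $Q_j$ and the columns of $Q$ are unit vectors, so summing~\eqref{eq:mixture} over the rows yields
\begin{equation} \label{eq:total}
F(W) \leq F(W^\star) - c \sum_{j = 1}^d \Lambda(Q_j).
\end{equation}
If $Q \notin \mathcal{M}_d$, some row has two nonzero entries, and $F(W) < F(W^\star)$. If $Q \in \mathcal{M}_d$, then $F(W) = F(W^\star)$ because $D(-S_k) = D(S_k)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:margin}} \label{pf:margin}

\begin{proof}
Keep $Q = W (W^\star)^{-1}$. The matrix $(Q_{jk}^2)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Its Frobenius inner product with itself is thus at most its inner product with one of them: for some permutation $\pi$,
\[
\sum_{j, k} Q_{jk}^4 \leq \sum_j Q_{j \pi(j)}^2 \leq \sum_j \vert Q_{j \pi(j)} \vert = \langle Q, M \rangle_F,
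\]
where $M \in \mathcal{M}_d$ has suitable signs in the positions $(j, \pi(j))$. It follows that
\[
\rho(W)^2 \leq 2d - 2 \langle Q, M \rangle_F \leq 2 \Bigl( d - \sum_{j, k} Q_{jk}^4 \Bigr) = 4 \sum_j \Lambda(Q_j),
\]
and~\eqref{eq:total} gives the first claim. For the second, $\widehat{F}(\widehat{W}) \geq \widehat{F}(W^\star)$ implies $F(W^\star) - F(\widehat{W}) \leq 2 \sup \vert \widehat{F} - F \vert$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}} \label{pf:causal}

\begin{proof}
Since a causal order exists, $B^\star$ has zero diagonal and $I_d - B^\star$ is invertible. Thus $X_1, \dots, X_d$ form a basis of the span of the noises in $L^2$. The standardized noises form an orthonormal basis of this space. So do the standardized residuals of any order $\sigma$, which are the output of the Gram--Schmidt process. These two orthonormal bases differ by an orthogonal matrix, so Theorem~\ref{thm:ica} gives $G(\sigma) \leq \sum_k D(\mathrm{std}(\varepsilon_k))$, with equality if and only if
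\begin{equation} \label{eq:aligned}
\forall j \in \llbracket d \rrbracket, \quad R_j(\sigma) = \lambda_j \varepsilon_{\pi(j)} = \lambda_j \Bigl( X_{\pi(j)} - \sum_k B^\star_{\pi(j) k} X_k \Bigr)
\end{equation}
for some permutation $\pi$ and nonzero scalars $\lambda_j$.

Suppose that $\sigma$ is causal. The variables preceding $X_j$ are combinations of noises other than $\varepsilon_j$, so their span is orthogonal to $\varepsilon_j$. This span contains $X_j - \varepsilon_j$. Hence $R_j(\sigma) = \varepsilon_j$ for all $j$, and the upper bound is attained.

Conversely, suppose that~\eqref{eq:aligned} holds, and compare coefficients in the basis $X_1, \dots, X_d$. The left side involves only $X_j$ and the variables preceding it, while the right side has coefficient $\lambda_j \neq 0$ on $X_{\pi(j)}$. Thus $\sigma^{-1}(\pi(j)) \leq \sigma^{-1}(j)$ for every $j$. Both sides of this inequality have the same sum over $j$, so $\pi$ is the identity. The same comparison now shows that $k$ precedes $j$ whenever $B^\star_{jk} \neq 0$, that is, $\sigma \in \mathcal{I}^\star$.
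\end{proof}

\end{document}
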